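\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\begin{document}

\title[Multiple Fundamental Frequency Model]{How many fundamental frequencies can be estimated? A sharp threshold and a sequential Newton--Raphson algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multiple fundamental frequency model; Multi-pitch estimation; Sharp threshold; Modified Newton--Raphson algorithm; Cram\'er--Rao bound}

\begin{abstract}
A record of length $n$ contains $k$ periodic sources, each with $p$ harmonics and an unknown waveform. Least squares and subspace methods break down once $2kp\ge n$. We show that the true limit on $k$ is larger by a factor of order $\sqrt{p/\log p}$, so that the sinusoids may far outnumber the observations. Suppose that the fundamental frequencies are placed at random and that $p\le\sqrt n$ grows faster than every power of $\log n$. Then the minimax threshold for finding a source is $k=\kappa n/\sqrt{p\log p}$, where $\kappa$ is an explicit functional of its spectral envelope. A polynomial-time sequential Newton--Raphson algorithm attains this threshold, including the constant, without knowing the envelopes. When $kp/n$ grows at least like a power of $p$, its estimators are asymptotically normal. For Gaussian amplitudes they attain the Cram\'er--Rao bound of an observer who knows all the other fundamental frequencies.
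\end{abstract}

\maketitle

\section{Introduction}

This paper determines how many fundamental frequencies can be estimated from one record of the multiple fundamental frequency model
\begin{equation}\label{model}
y(t)=\sum_{r=1}^k\sum_{j=1}^p\big[A_{rj}\cos j(\lambda_rt+\theta_r)+B_{rj}\sin j(\lambda_rt+\theta_r)\big]+e(t),\qquad t=1,\dots,n.
\end{equation}
We call the $r$th inner sum a \emph{source} and denote it by $\xi_r(t)$. Its fundamental frequency $\lambda_r\in(0,\pi/p)$, its starting phase $\theta_r$ and its amplitudes are unknown. The orders $k$ and $p$ are given and may depend on $n$.

\begin{assum}\label{as1}
As $n\to\infty$, we have $1\le k=o(n)$, $p\le\sqrt n$ and $\log p/\log\log n\to\infty$. The moments $Ee(t)^2$ are bounded.
\end{assum}

\begin{assum}\label{as2}
The variables $x_r=p\lambda_r$ and $\theta_r$, $1\le r\le k$, are independent. Each $\theta_r$ is uniform on $[0,2\pi]$. The $x_r$ have a fixed density $q$, which is positive and Lipschitz on an interval $[\alpha,\beta]\subset(0,\pi)$ and zero elsewhere.
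\end{assum}

Assumption \ref{as1} admits every stationary error process with finite variance. Assumption \ref{as2} imposes no separation between the harmonics of different sources.

For $k=1$ and fixed $p$ the problem is well understood. Quinn and Thomson \cite{QT} studied a weighted least squares estimator, and Nielsen et al.\ \cite{Ni} gave a fast least squares algorithm. Nandi and Kundu \cite{NK} proposed to refine a grid estimate by Newton--Raphson (NR) steps, with step factor $1/4$, applied to a sum over the harmonics. They closed by suggesting that a sequential version should handle several fundamental frequencies. That suggestion is the starting point of this paper. We use their iteration but not their Theorem 3.1. With Gaussian white errors that theorem would give super-efficiency on an open set of parameters, which Le Cam's theorem excludes \cite{LY}.

For fixed $k$ and $p$, Irizarry \cite{Ir} obtained the asymptotic distribution of weighted least squares estimators. Christensen et al.\ \cite{CS} developed least squares, subspace and filtering methods, and convex relaxations appear in \cite{AJC,JV}. Summation over harmonics goes back at least to Schroeder \cite{Sc}, and Klapuri \cite{Kl} used it sequentially for several sources. Greedy selection with Newton refinement was used for unrelated sinusoids in \cite{MRM}. The recovery guarantees known to us, from Prony's method to super-resolution theory \cite{CF}, require the individual sinusoids to be identifiable, and hence $k=O(n/p)$.

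We prove that the fundamental frequencies remain estimable long after the individual sinusoids have ceased to be so. The critical order of $k$ is
\[
k^*=\frac{n}{\sqrt{p\log p}}.
\]
Each source has an explicit constant $\kappa_r$. Our algorithm finds almost all sources for which $k<\kappa_rk^*$, and no method can be guaranteed to find a positive proportion of the sources beyond this point. At the threshold there are of the order of $\sqrt{p/\log p}$ sinusoids for each observation. We also obtain the limit distribution of the estimators and the matching Cram\'er--Rao bound.

The closest earlier results come from compressed sensing. There, second moments of repeated measurements are known to identify supports larger than the number of measurements per sample; see Fengler et al.\ \cite{FH}. Ramesh, Murthy and Tyagi \cite{RMT} showed that a common support of size $k$ needs about $(k/m)^2$ samples, times a logarithm, if each sample is seen through its own random matrix with $m<k/2$ rows. If the $p$ harmonics are regarded as samples with $m=n/p$, their result suggests our order of magnitude up to the logarithm. It does not apply to \eqref{model}, which has one record, a continuous parameter and a highly coherent dictionary. For instance, $\lambda$ and $2\lambda$ share half of their harmonics. We control these coincidences by arithmetic estimates and obtain the exact constant.

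Section 2 introduces the criterion. Section 3 gives the algorithm and the main results, and Section 4 an example. Section 5 lists the remaining questions. All proofs are in the Appendix.

\section{Estimation of Unknown Parameters}

If $2kp\ge n$, the regressors in \eqref{model} span $\mathbb R^n$ for almost every $(\lambda_1,\dots,\lambda_k)$. The residual sum of squares then vanishes, and least squares says nothing about the frequencies. We therefore estimate only local averages of the squared amplitudes. Put $c_{rj}=(A_{rj}-iB_{rj})/2$.

\begin{assum}\label{as3}
There are a constant $C_0$ and $C_0$-Lipschitz functions $h_r:[0,1]\to[0,C_0]$, the \emph{envelopes}, such that $\int_0^1h_r\ge1/C_0$ and $\bar h=k^{-1}\sum_rh_r\ge1/C_0$. The amplitudes are constants which satisfy, for all $r$ and all integers $1\le b,j,j'\le p$,
\begin{equation}\label{env}
|c_{rj}|\le\log n,\qquad
\Big|\sum_{\ell\le j',\ b\mid \ell}\big(|c_{r\ell}|^2-h_r(\ell/p)\big)\Big|\le p^{2/3}.
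\end{equation}
\end{assum}

The phases of the $c_{rj}$ are arbitrary. The envelopes are unknown, may depend on $n$, and may vanish on intervals. The sums over multiples of $b$ exclude, for example, a source with only even harmonics, whose fundamental frequency would really be $2\lambda_r$.

By the \emph{Gaussian model} we mean the case in which the $c_{rj}$ are circular complex Gaussian variables with $E|c_{rj}|^2=h_r(j/p)$ and the $e(t)$ are $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed. All these variables are independent of each other and of the $(\lambda_r,\theta_r)$. By Bernstein's inequality, \eqref{env} then holds with probability tending to one.

The mixture has spectral density approximately $kpf$, where
\[
f(\omega)=2\pi\int_0^1\bar h(u)\,q(\omega/u)\,\frac{du}u
=2\pi\int_\omega^\infty\bar h(\omega/x)\,q(x)\,\frac{dx}x,\qquad 0<\omega\le\pi .
\]
The function $f$ is bounded and Lipschitz, and $f(\omega)\ge c(\beta-\omega)$ for some $c>0$. Define
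\begin{equation}\label{kappa}
\kappa_r^2=\int_0^1\frac{h_r(u)^2}{f(ux_r)^2}\,du,\qquad
J_r=\int_0^1\frac{u^2h_r(u)^2}{f(ux_r)^2}\,du .
\end{equation}
Both are bounded away from zero, and both are bounded when $x_r$ stays away from $\beta$.

Let $I(\omega)=n^{-1}|\sum_ty(t)e^{-it\omega}|^2$ be the periodogram. Put $L=\lceil\log\log p\rceil$ and $m=\lfloor p/L\rfloor$. Group the harmonics into bands $\cB_l=\{lm+1,\dots,(l+1)m\}$, $1\le l<L$, with union $\cB$. For a candidate frequency $\mu$, define
\begin{gather*}
S_l(\mu)=\frac1m\sum_{j\in\cB_l}I(j\mu),\qquad
M_l(\mu)=\frac1{m\mu}\int_{lm\mu}^{(l+1)m\mu}I(\omega)\,d\omega,\\
Z_l(\mu)=\sqrt m\,\frac{S_l(\mu)-M_l(\mu)}{M_l(\mu)+N_0},\qquad N_0=n+\frac{kp}{\sqrt L}.
\end{gather*}
Thus $Z_l$ compares the periodogram at the harmonics of $\mu$ with its average over the whole band. The \emph{score} of $\mu$ is the Euclidean norm of $Z(\mu)=(Z_l(\mu))_l$.

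A list of frequencies \emph{finds} source $r$ if it has an entry within $1/(np)$ of $\lambda_r$. This accuracy places every harmonic of the source within $1/n$ of its true position. A list of $k$ values chosen without the data finds, on average, a fraction $O(k/n)$ of the sources.

\section{Sequential Modified Newton--Raphson Algorithm}

A sequential procedure usually subtracts each fitted component from the data. Here the amplitudes need not be estimable. Instead, we delete the candidates to which a selected frequency could lend a high score. Write $\mu\sim_R\lambda$ if
\[
|\log(\mu/\lambda)-\log(a/b)|\le R^2/n\quad\text{for some integers }1\le a,b\le R,
\]
and put $Q=\exp\sqrt{\log p\,\log\log n}$.

\medskip\noindent{\bf Algorithm:}
\begin{enumerate}
\item Compute the score on the grid of all multiples of $2\pi/(npL)$ in $[\alpha/p,\beta/p]$.
\item Select the remaining grid point $\widetilde\lambda$ with the largest score, breaking ties in a fixed order. Delete every grid point $\mu\sim_{Q^2}\widetilde\lambda$. Repeat until $k$ points have been selected or none remains.
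\item For each selected $\widetilde\lambda$, put
\[
g(\mu)=\sum_lw_lS_l(\mu),\qquad
w_l=\frac{S_l(\widetilde\lambda)-M_l(\widetilde\lambda)}{(M_l(\widetilde\lambda)+N_0)^2}.
\]
Starting at $\widetilde\lambda$, apply $\mu\mapsto\mu-\frac14g'(\mu)/g''(\mu)$ a total of $\lceil3\log p\rceil$ times and output the result. If an iterate is undefined or lies farther than $1/(2np)$ from $\widetilde\lambda$, output $\widetilde\lambda$ instead.
\end{enumerate}

With the fast Fourier transform, Steps 1 and 2 take $O(npL\log n)$ operations. One NR step takes $O(np)$ operations by direct summation. The algorithm uses neither the envelopes nor the error distribution, and it uses $q$ only through $\alpha$ and $\beta$.

In the following theorems Assumptions \ref{as1} and \ref{as2} are in force, and $\eps\in(0,1)$ is fixed.

\begin{theorem}\label{th1}
Under Assumption \ref{as3}, the algorithm finds all but $o_p(k)$ of the sources $r$ for which
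\[
k\le(1-\eps)\,\kappa_r\,\frac n{\sqrt{p\log p}} .
\]
\end{theorem}

\begin{theorem}\label{th2}
In the Gaussian model, consider any rule which produces a list of at most $k$ frequencies from the data. The rule may use $q$, $\sigma$ and all the envelopes. It finds only $o_p(k)$ of the sources $r$ for which
\[
k\ge(1+\eps)\,\kappa_r\,\frac n{\sqrt{p\log p}} .
\]
\end{theorem}

\begin{theorem}\label{th3}
Suppose that $kp\ge np^\gamma$ for some fixed $\gamma>0$. Choose $r$ uniformly from $\{1,\dots,k\}$, independently of everything else, and put
\[
\mathcal I_r=\frac{n^4p\,J_r}{6k^2}.
\]
\begin{enumerate}
\item[(a)] Let Assumption \ref{as3} hold. Let $\widehat\lambda_r$ be the output nearest to $\lambda_r$, and let $\mathcal A$ be the event $k\le(1-\eps)\kappa_rk^*$. Then, with $\Phi$ the standard normal distribution function,
\[
P\big(\mathcal A,\ \sqrt{\mathcal I_r}\,(\widehat\lambda_r-\lambda_r)\le z\big)-P(\mathcal A)\Phi(z)\longrightarrow0\qquad(z\in\mathbb R).
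\]
\item[(b)] In the Gaussian model, the Fisher information for $\lambda_r$ in the distribution of the data given $\lambda_1,\dots,\lambda_k$ equals $(1+o_p(1))\,\mathcal I_r$.
\end{enumerate}
\end{theorem}

\noindent{\sc Proofs:} These are given in the Appendix. \qed
\medskip

Theorems \ref{th1} and \ref{th3}(a) hold uniformly over the amplitudes satisfying \eqref{env}, so they also hold in the Gaussian model. Conversely, by averaging, for every rule there are nonrandom amplitudes satisfying \eqref{env} for which the conclusion of Theorem \ref{th2} holds. The threshold is therefore sharp both in the Gaussian model and in the minimax sense.

Theorem \ref{th3} says that the asymptotic variance of $\widehat\lambda_r$ equals the Cram\'er--Rao bound of the Gaussian model with the other $k-1$ fundamental frequencies known. In this regime, refining the sources one at a time loses nothing against that bound.

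\section{An Example}

Let all the sources have the flat envelope $h_r\equiv1$. Then $f\le2\pi/\alpha$, so $\kappa_r\ge\alpha/(2\pi)$. Whatever the density $q$, the algorithm finds all but a vanishing fraction of the sources if
\[
k\le(1-\eps)\,\frac{\alpha}{2\pi}\,\frac n{\sqrt{p\log p}} .
\]
For $p=\lfloor\sqrt n\rfloor$ this allows of the order of $n^{3/4}/\sqrt{\log n}$ sources, while least squares allows about $\sqrt n/2$.

If $q$ is uniform, then
\[
f(\omega)=\frac{2\pi}{\beta-\alpha}\log\frac\beta{\max(\omega,\alpha)},\qquad0<\omega\le\beta .
\]
As $\alpha$ and $\beta$ approach $\pi$, the harmonics fill the whole frequency band, and $\kappa_r\to1/2$ and $J_r\to1/12$ in probability. The threshold and the asymptotic variance then become
\[
\frac{n}{2\sqrt{p\log p}}\qquad\text{and}\qquad\frac{72\,k^2}{n^4p}.
\]

\section{Concluding Remarks}

We have found the exact threshold for the number of estimable fundamental frequencies in model \eqref{model}, and a sequential NR algorithm which attains it. The threshold does not involve the error variance, since the interference among the sources is the limiting factor.

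The results are asymptotic, and we make no claim about short records. They concern all but a vanishing fraction of randomly placed sources. We have not treated bounded $p$, $p>\sqrt n$, or worst-case configurations of the frequencies. Theorem \ref{th1} covers small $k$ as well, but the variance is shown to be optimal only when $kp\ge np^\gamma$. The best attainable variance when $kp$ is comparable with $n$ remains to be found.

\section*{Appendix}

\subsection*{Notation}
Put
\[
N=kp,\qquad s=\frac nN,\qquad d=s\sqrt p=\frac{k^*}k\sqrt{\log p},\qquad T=\frac np .
\]
Then $sp=n/k$ and $T\ge\sqrt n\ge p$. Fix a small $\delta>0$, and call source $r$ \emph{interior} if $\alpha+\delta\le x_r\le\beta-\delta$. A source fails to be interior with probability $O(\delta)$. It therefore suffices to prove the theorems for interior sources.

Constants $c,C>0$ may depend on $\delta,\eps,\gamma$ and the constants in the assumptions. All estimates are for large $n$ and are uniform in $\mu\in[\alpha/p,\beta/p]$ and in the indices. We write $X\lesssim Y$, or $X=\tO(Y)$, if $|X|\le(\log n)^CY$. Note that $L\lesssim1$, that $Q=p^{o(1)}$, and that $Q$ exceeds every power of $\log n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. By Markov's inequality we may assume that $\|e\|^2\le n\log n$; nothing else about $e$ is used in the analysis of the algorithm.

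We write $S_l(\mu;z)$, and so on, for the statistics computed from a vector $z\in\mathbb R^n$. With $\tau_t=(t-\frac{n+1}2)/n$, let
\[
Y_\nu(\omega;z)=\frac1{\sqrt n}\sum_t\tau_t^\nu z(t)e^{-in\tau_t\omega},\qquad
D_\nu(\omega)=\frac1n\sum_t\tau_t^\nu e^{in\tau_t\omega}.
\]
Then $I=|Y_0|^2$. Summation by parts gives, for $0\le\nu\le6$,
\begin{equation}\label{kernel}
|D_\nu(\omega)|\le\frac C{1+n\dist(\omega,2\pi\mathbb Z)} .
\end{equation}
Also, for coefficients with $|\tilde c_{rj}|=|c_{r|j|}|$ which do not depend on $\nu$ or $\omega$,
\begin{equation}\label{lines}
Y_\nu(\omega;\xi_r)=\sqrt n\sum_{0<|j|\le p}\tilde c_{rj}D_\nu(j\lambda_r-\omega).
\end{equation}
By \eqref{kernel}, the Gram matrix of the functionals $Y_\nu(j\mu;\cdot)$, $\nu\le3$, $|j|\le p$, has bounded absolute row sums. Hence
\begin{equation}\label{bessel}
\sum_{\nu\le3}\sum_{|j|\le p}|Y_\nu(j\mu;z)|^2\le C\|z\|^2,\qquad\|\xi_r\|^2\lesssim np .
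\end{equation}
Finally, put $\eta_r=N^{-1/2}(Y_\nu(j\mu;\xi_r))_{j\in\cB,\,0\le\nu\le3}$, regarded as a real vector. The $\eta_r$ are independent, and each is centered conditionally on $\lambda_r$.

\subsection*{Four lemmas}
Let $f_l(\mu)$ be the mean of $f$ over $[lm\mu,(l+1)m\mu]$. Let $\Gamma_0$ be the real covariance matrix of a circular complex Gaussian vector $(G_{j\nu})$ which is independent across $j\in\cB$ and has
\[
EG_{j\nu}\overline{G_{j\nu'}}=f(j\mu)\int_{-1/2}^{1/2}\tau^{\nu+\nu'}d\tau .
\]

\begin{lemma}\label{L1}
(a) We have $\|\Cov\xi_r\|\lesssim p$, $\|\Cov\eta_r\|\lesssim1/k$ and $\|\sum_r\Cov\eta_r-\Gamma_0\|\lesssim p^{-1/3}$.

(b) For the data $\sum_r\xi_r$, and $\nu=1,2,3$,
\[
EM_l-Nf_l\lesssim Np^{-1/3},\qquad ES_l-EM_l\lesssim k,\qquad \partial_\mu^\nu ES_l\lesssim(np)^\nu k .
\]
The last bound also holds if a source is left out.
\end{lemma}

\begin{proof}
The process $\xi_r$ is stationary, with autocovariance $(2\pi)^{-1}\int_{-\pi}^\pi e^{it\omega}F_r(\omega)d\omega$ at lag $t$, where
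\begin{equation}\label{Fr}
F_r(\omega)=2\pi\sum_{j=1}^p|c_{rj}|^2\,\frac pj\,q\Big(\frac{p|\omega|}j\Big).
\end{equation}
The supremum and the total variation of $F_r$ are $\lesssim p$. With \eqref{bessel}, this gives the first two bounds in (a).

For $\omega\ge\alpha/(4L)$, the sequence $(p/j)q(p\omega/j)$ has supremum and variation $O(L)$. Summation by parts and \eqref{env} therefore show that $F=\sum_rF_r$ equals $Nf+\tO(Np^{-1/3})$ on $[\alpha/(4L),\pi]$. For the data $\sum_r\xi_r$,
\[
EY_\nu(\omega)\overline{Y_{\nu'}(\omega')}=\frac n{2\pi}\int_{-\pi}^\pi F(x)D_\nu(x-\omega)\overline{D_{\nu'}(x-\omega')}\,dx .
\]
Suppose that $\omega=\omega'\in[\alpha/(2L),\beta]$. By \eqref{kernel} and Parseval's identity, the right side is $Nf(\omega)\int_{-1/2}^{1/2}\tau^{\nu+\nu'}d\tau+\tO(Np^{-1/3})$. If $\omega=j\mu$ and $\omega'=j'\mu$ with distinct $j,j'\in[-p,p]$, it is $\lesssim N/(T|j-j'|)$. These latter entries, which include the pseudo-covariances, have row sums $\lesssim N/T$. This proves (a) and the first bound in (b).

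Next, $EI=F*K_n$, where $K_n=nD_0^2/(2\pi)$ is the Fej\'er kernel. So $EI$ has total variation $\lesssim N$. Since $ES_l$ is a Riemann sum for $EM_l$ with $m$ terms, their difference is $\lesssim N/m\lesssim k$. Finally, $(EI)^{(\nu)}=dF*K_n^{(\nu-1)}$, and \eqref{kernel} gives $\sup_\omega\sum_{j\le p}|K_n^{(\nu-1)}(j\mu-\omega)|\le Cn^\nu$. Hence $\partial_\mu^\nu ES_l\lesssim(np)^\nu N/m$.
\end{proof}

The next lemma bounds the overlap between two sets of harmonics. The counting argument in its proof is a standard one going back to Vinogradov.

\begin{lemma}\label{L2}
We always have $\|\eta_r\|^2\lesssim sp$, and we have $\|\eta_r\|^2\lesssim sp/Q$ unless $\mu\sim_Q\lambda_r$. Moreover, $\sum_rE\|\eta_r\|^4\lesssim sp$.
\end{lemma}

\begin{proof}
In the sum in \eqref{lines}, the terms other than the one nearest to $\omega$ add up to $\tO(1/T)$. Hence $\|\eta_r\|^2\lesssim sp\,H(\mu/\lambda_r)$, where
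\[
H(z)=\frac1p\sum_{j=1}^p\frac1{1+T^2\dist(jz,\mathbb Z)^2}\le1 .
\]
The function $\Psi(z)=\sum_{\ell\in\mathbb Z}(1+T^2(z-\ell)^2)^{-1}$ has Fourier coefficients $(\pi/T)e^{-2\pi|\ell|/T}$. Therefore
\[
\int_0^1\Psi(jz)\Psi(j'z)\,dz=\frac{\pi^2}{T^2}\sum_{\ell\in\mathbb Z}\exp\Big(-\frac{2\pi|\ell|(j+j')}{T\gcd(j,j')}\Big)\le\frac C{T^2}+\frac{C\gcd(j,j')}{T(j+j')} .
\]
The sum $\sum_{j\le j'}\gcd(j,j')/j'$ is at most the number of divisors of $j'$. Thus
\[
\int_0^1H^2\le \frac C{T^2}+\frac{C\log p}{Tp}\lesssim\frac1n .
\]
Since $\mu/\lambda_r$ has a bounded density on a bounded interval, $\sum_rE\|\eta_r\|^4\lesssim k(sp)^2/n=sp$.

Now put $z=\mu/\lambda_r$, $Q_0=\alpha Q/(2\beta)$ and $\Delta=\sqrt{Q_0}/T$. Let $\mathcal J$ be the set of $j\le p$ with $\dist(jz,\mathbb Z)\le\Delta$. If $|\mathcal J|\le3p/Q_0$, then $H(z)\le4/Q_0$, as required. Otherwise two elements of $\mathcal J$ differ by some $b\le Q_0$. Then $bz=a+\vartheta$, with $|\vartheta|\le2\Delta$ and an integer $1\le a\le Q$.

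Suppose that $\vartheta\ne0$. Along a residue class modulo $b$, the point $jz$ moves modulo one in steps $\vartheta$, through a total distance of at most $p|\vartheta|/b$. It crosses $[-\Delta,\Delta]$ at most $2+p|\vartheta|/b$ times, with at most $4\Delta/|\vartheta|$ points in each crossing. Hence
\[
3p/Q_0\le|\mathcal J|\le8b\Delta/|\vartheta|+4p\Delta .
\]
As $4\Delta\le1/Q_0$, this gives $|z-a/b|\le4Q_0^{3/2}/n$, which is also true if $\vartheta=0$. Thus $\mu\sim_Q\lambda_r$.
\end{proof}

We need a tail bound for quadratic forms with the exact Gaussian constant. The idea of controlling the martingale variance by Talagrand's inequality is taken from Houdr\'e and Reynaud-Bouret \cite{HR}.

\begin{lemma}\label{L3}
Let $\eta_1,\dots,\eta_k$, $k\le n$, be any independent centered random vectors with covariances $\Gamma_r$, and suppose that $\sum_r\|\Gamma_r\|\le K$. Let $W$ be symmetric with $\|W\|\le1$, and put
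\[
U=\sum_{r\ne r'}\langle\eta_r,W\eta_{r'}\rangle,\qquad
v=2\tr\Big[\Big(W\sum_r\Gamma_r\Big)^2\Big],\qquad\rho=\sum_rE\|\eta_r\|^4 .
\]
Then $\Var U\le v$, and the following hold.

(a) If also $\|\eta_r\|^2\le K$ for every $r$, then for $1\le x\le\log^2n$,
\[
P\big(U>(1+1/\log n)\sqrt{2vx}+CK\log^4n\big)\le e^{-x}+3ne^{-\log^2n}.
\]

(b) If $K^2+\rho=o(v)$, then $U/\sqrt v$ converges in distribution to $\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
The variable $U$ is the sum of the martingale differences $X_r=2\langle\eta_r,W\sum_{r'<r}\eta_{r'}\rangle$. Their predictable variation is
\[
V=\Big\|\sum_{r'}\psi_{r'}\Big\|^2,\qquad
\psi_{r'}=\big(2\cdot1_{\{r>r'\}}\Gamma_r^{1/2}W\eta_{r'}\big)_{r\le k}.
\]
We have $EV=v-2\sum_r\tr[(W\Gamma_r)^2]\in[v-2\rho,v]$. The $\psi_{r'}$ are independent and centered, and $\|\psi_{r'}\|^2\le4K\|\eta_{r'}\|^2$. For a unit vector $(z_r)_r$, the Cauchy--Schwarz inequality gives $\|\sum_{r>r'}\Gamma_r^{1/2}z_r\|^2\le K$. It follows that $\|\sum_{r'}\Cov\psi_{r'}\|\le4K^2$.

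(a) We use Talagrand's inequality in the following form \cite{Ma}. Suppose that $\|\psi_r\|\le b$ and $\|\sum_r\Cov\psi_r\|\le b^2$. Then, for $x\ge1$ and $0<\vartheta\le1$,
\[
P\Big(\Big\|\sum_r\psi_r\Big\|>(1+\vartheta)E\Big\|\sum_r\psi_r\Big\|+\frac{Cbx}\vartheta\Big)\le e^{-x}.
\]
Hence $\sqrt V\le\sqrt{v'}:=(1+1/\log n)\sqrt v+CK\log^3n$, except with probability $e^{-\log^2n}$. Bernstein's inequality, conditionally on $\eta_r$, gives $|X_r|\le b':=CK\log^2n$, except with probability $2e^{-\log^2n}$.

The variables $X_r1_{\{X_r\le b'\}}$ are supermartingale differences. By Freedman's inequality \cite{Fr}, the probability that their sum exceeds $\sqrt{2v'x}+b'x$ while $V\le v'$ is at most $e^{-x}$. This proves (a).

(b) Expanding the square in $V$ gives $\Var V\le16K^2\rho+8K^2v=o(v^2)$. Also $\sum_rEX_r^4\le16\rho(3K^2+\rho)=o(v^2)$. Thus $V/v\to1$ in probability and Lyapunov's condition holds, so the martingale central limit theorem \cite[Corollary 3.1]{HH} applies.
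\end{proof}

For Theorems \ref{th1} and \ref{th3}(a) we may assume that $k\le Ck^*$, since otherwise no interior source satisfies $k\le\kappa_rk^*$. Put
\[
s'=N_0/N=s+L^{-1/2},\qquad\varphi_l=f_l(\mu)+s',\qquad\bar d=d/(1+s).
\]
Then $n/k\ge\sqrt p$ and $\bar d\ge c\sqrt{\log p}$. Let $y_\mu$ be the sum of those $\xi_r$ for which $\mu\not\sim_Q\lambda_r$. The next lemma also holds if one fixed source is left out of this sum.

\begin{lemma}\label{L4}
Let $k\le Ck^*$. For the data $y_\mu+e$, w.o.p.,
\begin{equation}\label{norm}
M_l+N_0=N\varphi_l\big(1+\tO(1/Q)\big),\qquad S_l+M_l\lesssim N+n .
\end{equation}
For $1\le x\le\log^2n$, except with probability $(3L)^Le^{-x}+n^{-2}$,
\begin{equation}\label{tail}
\|Z(\mu;y_\mu+e)\|\le(1+o(1))\sqrt{2x}+\tO(\bar d/Q).
\end{equation}
\end{lemma}

\begin{proof}
First take $e=0$. The truncated sources $\xi_r1_{\{\mu\not\sim_Q\lambda_r\}}$ are independent and centered, and truncation decreases their covariance matrices. Write $\eta_r'$ for the truncated $\eta_r$.

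One source contributes $\tO(n)$ to $S_l$ or $M_l$, and it is truncated with probability $O(Q^4/n)$. So truncation changes the means by $\tO(kQ^4)$. Leaving out a fixed source changes them by $\tO(p)$, by Lemma \ref{L1}(a). Both changes are $\lesssim n/Q$.

The statistic $M_l$ is a quadratic form in the data whose matrix has norm $\lesssim1/n$. Apply Lemma \ref{L3}(a), with both signs, to its off-diagonal part; here $K\lesssim np$ and $v\lesssim nN^2$. Apply Hoeffding's inequality to its $k$ diagonal terms, each of which is $\lesssim p$. W.o.p.,
\[
M_l-EM_l\lesssim N/\sqrt n+p\sqrt k\lesssim n\sqrt{k/n}\lesssim n/Q .
\]
With Lemma \ref{L1}(b), this gives the first part of \eqref{norm}.

Let $W_l$ be the projection onto the coordinates with $\nu=0$ and $j\in\cB_l$. Then $mS_l/N=\|W_l\sum_r\eta_r'\|^2$. Denote the off-diagonal part of this form by $U_l$. By Lemma \ref{L2} and Bernstein's inequality, the diagonal part is w.o.p.\ within $\tO(\sqrt{sp}+sp/Q)=\tO(sp/Q)$ of its mean. Using Lemma \ref{L1}(b) again, we obtain, w.o.p.,
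\begin{equation}\label{SM}
S_l-M_l=(N/m)U_l+\tO(n/Q).
\end{equation}

For a unit vector $z\in\mathbb R^{L-1}$, take $W=\sum_lz_lW_l/(\sqrt m\,\varphi_l)$. The oscillation of $f$ on a band is $O(1/L)$, so $f(j\mu)\le\varphi_l$ for $j\in\cB_l$. Therefore
\[
2\tr[(W\Gamma_0)^2]=\sum_l\frac{z_l^2}{m\varphi_l^2}\sum_{j\in\cB_l}f(j\mu)^2\le1 .
\]
The map $\Gamma\mapsto\tr[(W\Gamma)^2]$ is increasing on positive semidefinite matrices. By Lemma \ref{L1}(a), the quantity $v$ for $W$ and the $\eta_r'$ is thus at most $1+o(1)$. Apply Lemma \ref{L3}(a) to $W/\|W\|$, with $K\lesssim sp/Q$, and note that $\|W\|K\lesssim\bar d/Q$. This bounds $\sum_lz_lU_l/(\sqrt m\,\varphi_l)$ by the right side of \eqref{tail}.

A union bound over a $(1/L)$-net of the unit sphere with at most $(3L)^L$ points, together with \eqref{SM}, proves \eqref{tail}. Taking $x=\log^2n$ in this argument gives the second part of \eqref{norm}.

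Finally, $\sqrt{S_l}$ and $\sqrt{M_l}$ are seminorms of the data, and $S_l(\mu;e)+M_l(\mu;e)\lesssim n/p$ by \eqref{bessel}. Adding $e$ therefore changes $S_l$ and $M_l$ by $\tO(\sqrt{(N+n)n/p})$, which is $\lesssim n/Q$.
\end{proof}

\subsection*{Proof of Theorem \ref{th1}}
\emph{Step 1: the scores near one source.} Fix an interior source, say the first, and condition on $(\lambda_1,\theta_1)$. Put
\[
d_1^2=d^2\int_0^1\frac{h_1(u)^2}{(f(ux_1)+s')^2}\,du,
\]
so that $c\bar d\le d_1\le C\bar d$. Let $\cF$ be the set of grid points $\mu\sim_{Q^3}\lambda_1$. It has $O(LQ^{12})$ elements. Let $\widetilde\lambda_1$ be the element of $\cF$ with the largest score. We claim that, with probability tending to one,
\begin{equation}\label{claim}
np\,|\widetilde\lambda_1-\lambda_1|\le CL^{-1/2},\qquad\|Z(\widetilde\lambda_1)\|=(1+o(1))d_1 .
\end{equation}

Except with probability $O(LQ^{16}k/n)=o(1)$, there is no pair $\mu\in\cF$, $r\ge2$ with $\mu\sim_Q\lambda_r$. Then $y=\xi_1+y_\mu+e$ for every $\mu\in\cF$, where source 1 is left out of $y_\mu$.

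By Lemmas \ref{L1} and \ref{L2} and Bernstein's inequality, $\sum_{r\ge2}\langle W_l\eta_1,\eta_r'\rangle\lesssim sp/\sqrt Q$ w.o.p. So the cross term between $\xi_1$ and $y_\mu$ in $S_l$ is $\lesssim n/\sqrt Q$. The cross term between $\xi_1$ and $e$ is $\lesssim n/\sqrt p$. Since $M_l(\mu;\xi_1)\lesssim p$, adding $\xi_1$ changes $M_l$ by $\tO(\sqrt{p(N+n)})\lesssim n/Q$. Hence, with $Z_l^*(\mu)=\sqrt m\,S_l(\mu;\xi_1)/(N\varphi_l)$,
\[
\|Z(\mu;y)-Z^*(\mu)\|\le2\|Z(\mu;y_\mu+e)\|+\tO(\bar d/\sqrt Q).
\]
Use \eqref{tail} with $x=13\log Q=o(\log p)$ on all of $\cF$, and with $x=L^2$ at the $O(L)$ grid points within $1/(np)$ of $\lambda_1$. With probability tending to one,
\begin{equation}\label{approx}
\|Z-Z^*\|=o(\bar d)\ \text{ on }\cF,\qquad
\|Z-Z^*\|\le\bar d/L^2\ \text{ at those $O(L)$ points}.
\end{equation}

We now evaluate $Z^*$. If $\mu\not\sim_Q\lambda_1$, Lemma \ref{L2} gives $\|Z^*\|\lesssim\bar d/Q$. Otherwise $\mu=(a/b)\lambda_1+\zeta/(np)$, with coprime $a,b\le Q$ and $|\zeta|\le CQ^2$. Set $c_{1j}=0$ for $j>p$ and $h_1=0$ on $(1,\infty)$, and write $\sinc x=(\sin x)/x$. If $b\nmid j$, then $\dist(j\mu,\lambda_1\mathbb Z)\ge\lambda_1/(2Q)$. So \eqref{lines} gives
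\[
n^{-1}|Y_0(j\mu;\xi_1)|^2=1_{\{b\mid j\}}\,|c_{1,aj/b}|^2\sinc^2\frac{\zeta j}{2p}+\tO(Q/T).
\]
The function $\sinc^2$ has bounded variation. Summation by parts and \eqref{env}, for the multiples of $a$, yield
\begin{equation}\label{signal}
\frac{S_l(\mu;\xi_1)}n=\frac p{bm}\int_{lm/p}^{(l+1)m/p}h_1(au/b)\sinc^2\frac{\zeta u}2\,du+O(p^{-1/4}).
\end{equation}
Where the integrand is nonzero, $f(x_1au/b)\ge c$ and $\varphi_l=f(x_1au/b)+s'+O(1/L)$. By Jensen's inequality,
\[
\|Z^*\|^2\le\frac{d^2}{b^2}\int_0^1\frac{h_1(au/b)^2\sinc^4(\zeta u/2)}{(f(x_1au/b)+s')^2}\,du+O(\bar d^2/L).
\]
The first term is at most $d_1^2/(ab)$. For $a=b=1$ it is at most $d_1^2(1-c\min(1,\zeta^2))$, because $1-\sinc^4(\zeta u/2)\ge cu^2\min(1,\zeta^2)$.

At the grid point nearest to $\lambda_1$, \eqref{signal} gives $\|Z^*\|^2=d_1^2(1+O(1/L))$. By the first part of \eqref{approx}, the point $\widetilde\lambda_1$ must therefore have $a=b=1$ and $\zeta=o(1)$. The second part then gives $\zeta^2\le C/L$. This proves \eqref{claim}.

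\emph{Step 2: false peaks.} Call a grid point $\mu$ \emph{stray} if $\mu\not\sim_Q\lambda_r$ for every $r$. At such a point $y=y_\mu+e$. Let $z_n$ be the right side of \eqref{tail} with $x=(1+\eps)\log(n/k)$. Let $N_1$ be the number of stray points with score above $z_n$. Since $n/k\ge\sqrt p$,
\[
EN_1\le CnL\big[(3L)^L(k/n)^{1+\eps}+n^{-2}\big]=o(k).
\]

Suppose that source 1 is interior and $k\le(1-\eps)\kappa_1k^*$. We check that $z_n\le(1-\eps/3)d_1$. By passing to subsequences, it suffices to consider two cases. If $s\ge c$, then $d_1^2\ge cp$ and $x=o(p)$, so $z_n=o(d_1)$. If $s\to0$, then $d_1=(1+o(1))\kappa_1d$ and $\kappa_1d\ge\sqrt{\log p}/(1-\eps)$. Also $2\log(n/k)=\log p+2\log d=\log p+o(d^2)$. Hence $2x\le(1-\eps)d_1^2$, and the bound follows. So, under \eqref{claim}, the score of $\widetilde\lambda_1$ exceeds $z_n$.

\emph{Step 3: the selection.} Imagine that Step 2 of the algorithm continues until the grid is exhausted. Under \eqref{claim}, any point able to delete $\widetilde\lambda_1$ lies in $\cF$, and so cannot be selected before $\widetilde\lambda_1$. Hence $\widetilde\lambda_1$ is selected at some stage.

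If $\mu\sim_Q\lambda_r$ and $\mu'\sim_Q\lambda_r$, then $\mu\sim_{Q^2}\mu'$. So at most $k$ of the selected points are not stray. It follows that at most $k+N_1$ selected points have score above $z_n$. These are selected first, and stopping after $k$ selections loses at most $N_1$ of them.

Distinct sources for which the events of Step 1 occur have distinct points $\widetilde\lambda_r$. Those events fail for an expected $o(k)$ interior sources, and $N_1=o_p(k)$. Finally, the NR iteration moves a point by at most $1/(2np)$. The theorem follows. \qed

\subsection*{Proof of Theorem \ref{th3}(a)}
Here $s\le p^{-\gamma}$ and $k\ge p$. By the preceding proof, on $\mathcal A$ and for an interior source, $\widetilde\lambda_r$ is among the first $k$ selections except with probability $o(1)$. Every other selected point is at least $cQ^4/(np)$ away from it. It therefore suffices to study the iteration started at $\widetilde\lambda_r$. Take $r=1$, condition on $(\lambda_1,\theta_1)$, and write $\mu=\lambda_1+\zeta/(np)$, $|\zeta|\le1$. Primes now denote derivatives in $\zeta$.

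By \eqref{norm}, \eqref{claim}, \eqref{approx} and \eqref{signal}, with probability tending to one,
\[
\widehat w_l:=\frac{N^2}nw_l=w_l^0+O(1/L),\qquad
w_l^0=\frac{h_1(lm/p)}{(f(x_1lm/p)+s')^2}.
\]
Rescaling $g$ does not change the iteration, so we replace it by $G(\zeta)=(m/N)\sum_l\widehat w_lS_l(\mu)$. By \eqref{lines},
\begin{equation}\label{own}
\frac mNS_l(\mu;\xi_1)=s\sum_{j\in\cB_l}|c_{1j}|^2\sinc^2\frac{\zeta j}{2p}+\tO(sp/T).
\end{equation}
The first two derivatives of the error obey the same bound, and $sp/T\le1$.

Put $R_l(\zeta)=(m/N)[S_l(\mu;y)-S_l(\mu;\xi_1)]$. We have $\partial_\zeta Y_\nu(j\mu)=-i(j/p)Y_{\nu+1}(j\mu)$. Thus each of the first three derivatives of $mS_l/N$ is a quadratic form of norm $O(1)$ and rank $O(m)$ in $\sum_r\eta_r+\eta_e$. Here $\eta_e$ is formed from $e$ as $\eta_r$ is from $\xi_r$, and $\|\eta_e\|^2\lesssim s$. By Lemmas \ref{L1}--\ref{L3}, the corresponding derivative of $R_l$ is the sum of the following terms.
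\begin{itemize}
\item The off-diagonal part among the sources $r\ge2$ is centered, with variance $O(m)$.
\item The diagonal part for $r\ge2$ has mean $\lesssim1$ and variance $\lesssim sp$.
\item The cross term between source 1 and the other sources is centered, with variance $\lesssim sp$.
\item The terms involving $\eta_e$ have mean square $\lesssim sp$, since $E\|\sum_r\eta_r\|^2\lesssim p$.
\end{itemize}
The last three have mean square $\lesssim1+p^{1-\gamma}$. In particular, $R_l'$, $R_l''$ and $R_l'''$ have mean square $O(m)$. Since $\sup|R_l''|\le\int_{-1}^1(|R_l''|+|R_l'''|)$, we obtain
\[
\sum_l|R_l'(0)|+\sum_l\sup_{|\zeta|\le1}|R_l''(\zeta)|=O_p(\sqrt{pL}).
\]
Consequently $G'(0)=\sum_lw_l^0R_l'(0)+o_p(\sqrt p)=U+o_p(\sqrt p)$. Here $U$ is the off-diagonal part, among the sources $r\ge2$, of the form
\[
\frac2N\sum_lw_l^0\sum_{j\in\cB_l}\frac jp\operatorname{Im}\big(Y_1(j\lambda_1)\overline{Y_0(j\lambda_1)}\big).
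\]
Under $\Gamma_0$, the variables $G_{j0}$ and $G_{j1}$ are independent, with variances $f(j\lambda_1)$ and $f(j\lambda_1)/12$. So Lemma \ref{L1}(a) gives
\[
v=\frac16\sum_l(w_l^0)^2\sum_{j\in\cB_l}\Big(\frac jp\Big)^2f(j\lambda_1)^2+o(p)=\frac{pJ_1}6+o(p).
\]
Lemma \ref{L3}(b) applies with $K\lesssim1$ and $\rho\lesssim sp$. Thus $G'(0)/\sqrt{pJ_1/6}$ converges in distribution to $\mathcal N(0,1)$.

Next, $\partial_\zeta^2\sinc^2(\zeta u/2)=-u^2/6+O(\zeta^2)$, and $\sqrt{pL}=o(sp)$. By \eqref{own} and \eqref{env},
\[
G''(\zeta)=-\frac{spJ_1}6\,(1+o_p(1))\qquad\text{uniformly for }|\zeta|\le L^{-1/4}.
\]
With probability tending to one, $G'$ therefore has exactly one zero in this interval, namely
\[
\zeta^*=(1+o_p(1))\frac{6G'(0)}{spJ_1}=O_p(1/d).
\]
By \eqref{claim} the iteration starts in the same interval. By the mean value theorem, each step multiplies $\zeta-\zeta^*$ by $3/4+o_p(1)$, uniformly. The final iterate is thus within $(4/5)^{3\log p}=o(1/d)$ of $\zeta^*$. Since $\sqrt{\mathcal I_1}=npd\sqrt{J_1/6}$, the result follows. \qed

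\subsection*{The Gaussian model}
Define $\mathbf v_0(\omega)=n^{-1/2}(e^{in\tau_t\omega})_t$ and $\mathbf v_1(\omega)=(12/n)^{1/2}(\tau_te^{in\tau_t\omega})_t$. Both have norm $1+o(1)$. Given the fundamental frequencies, $y$ is centered Gaussian with covariance $\Sigma=\Sigma_1+\Sigma'$, where
\[
\Sigma_r=n\sum_{0<|j|\le p}h_r(|j|/p)\,(\mathbf v_0\mathbf v_0^*)(j\lambda_r),\qquad
\Sigma'=\sigma^2\mathrm{Id}+\sum_{r\ge2}\Sigma_r .
\]
The next lemma shows that the other sources mask source 1 like a continuous spectrum, even when their frequencies are known.

\begin{lemma}\label{L5}
Let $s\le p^{-\gamma}$, and condition on an interior $\lambda_1$. There are nonrandom $\phi_j=\phi_{-j}\in[c,C]$, with $\phi_j=f(j\lambda_1)+o(1)$ uniformly for $\sqrt p\le j\le p$, such that w.o.p.
\[
\Sigma'\succeq N\sum_{0<|j|\le p}\phi_j\,(\mathbf v_0\mathbf v_0^*+\mathbf v_1\mathbf v_1^*)(j\lambda_1).
\]
\end{lemma}

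\begin{proof}
Let $\Lambda$ be the measure with mass $h_r(|j'|/p)$ at $j'\lambda_r$, for $r\ge2$ and $0<|j'|\le p$. For $z\in\mathbb C^n$, put $P(\omega)=\sum_tz_te^{-in\tau_t\omega}$. Then
\[
z^*\Sigma'z=\sigma^2\|z\|^2+\int|P|^2d\Lambda .
\]
The measure $E\Lambda$ has density $F^\circ/(2\pi)$, where $F^\circ$ is the sum over $r\ge2$ of \eqref{Fr}, with $h_r(j/p)$ in place of $|c_{rj}|^2$.

The windows $\Omega_j=j\lambda_1+[-n^{-3/4},n^{-3/4}]$ are disjoint. On $\Omega_j$, each harmonic number $j'$ between $(1-\delta/(2\beta))|j|$ and $|j|$ contributes at least $cN/|j|$ to $F^\circ$. Hence $F^\circ\ge cN$ there. Comparing \eqref{Fr} with the integral which defines $f$ gives
\[
F^\circ/N=f(|j|\lambda_1)+O(1/|j|)+o(1)\quad\text{on }\Omega_j .
\]

Divide each window into equal cells of length between $1/(n\log n)$ and $2/(n\log n)$. Each source places at most one atom in a cell, and the expected mass of a cell is at least $cp^\gamma/\log n$. By Chernoff's bound, w.o.p.\ every cell of every $\Omega_j$ has mass at least $N\phi_j'/(2\pi)$ times its length, where $\phi_j'=(1-1/\log n)\inf_{\Omega_j}F^\circ/N$.

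Fix $j$, put $n'=\lceil n/\log n\rceil$, and define
\[
\Pi(\omega)=P(\omega)\chi(\omega-j\lambda_1),\qquad
\chi(x)=\Big(\frac{\sin(n'x/2)}{n'\sin(x/2)}\Big)^{10}.
\]
Then $|\Pi|\le|P|$ everywhere, and $|\Pi|^2\le n^{-4}|P|^2$ on $[-\pi,\pi]\setminus\Omega_j$. The functions $\Pi$ and $P$ have the same value and derivative at $j\lambda_1$. The frequencies of $\Pi$ form a symmetric progression with unit step and $\tilde n=(1+o(1))n$ terms. Bessel's inequality gives
\[
\frac1{2\pi}\int_{-\pi}^\pi|\Pi|^2\ge\frac{|P(j\lambda_1)|^2}{\tilde n}+\frac{12|P'(j\lambda_1)|^2}{\tilde n^3}
\ge(1-o(1))\sum_{\nu=0}^1|\mathbf v_\nu(j\lambda_1)^*z|^2 .
\]
The total variation of $|\Pi|^2$ is at most $2\|\Pi\|_2\|\Pi'\|_2\le\tilde n\int_{-\pi}^\pi|\Pi|^2$. Bounding $|\Pi|^2$ from below by its minimum on each cell, we get
\[
\int_{\Omega_j}|P|^2d\Lambda\ge N\phi_j'\Big[\frac{1-C/\log n}{2\pi}\int_{-\pi}^\pi|\Pi|^2-n^{-4}\|z\|^2\Big].
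\]
Sum over $j$. The negative terms total $O(pNn^{-4})\|z\|^2\le\sigma^2\|z\|^2$. The lemma follows with $\phi_j=(1-o(1))\phi_j'$.
\end{proof}

\subsection*{Proof of Theorem \ref{th2}}
Let $\mathcal A'$ be the event that source 1 is interior and $k\ge(1+\eps)\kappa_1k^*$. It suffices to show that the probability that $\mathcal A'$ occurs and source 1 is found tends to zero, uniformly in the choice of the source. On $\mathcal A'$ we have $\kappa_1^2d^2\le(\log p)/(1+\eps)^2$. In particular $s\le p^{-1/3}$, so Lemma \ref{L5} applies.

Let $V_0$ be the matrix with columns $\sqrt{N\phi_j}\,\mathbf v_0(j\lambda_1)$. Then $\Sigma_1=V_0\operatorname{diag}(sh_1(|j|/p)/\phi_j)V_0^*$. On the event of Lemma \ref{L5}, $\|\Sigma'^{-1/2}V_0\|\le1$. The eigenvalues $\vartheta_\ell\ge0$ of $\Sigma'^{-1/2}\Sigma_1\Sigma'^{-1/2}$ therefore satisfy
\[
\sum_\ell\vartheta_\ell^2\le2s^2\sum_{j=1}^p\frac{h_1(j/p)^2}{\phi_j^2}=(2+o(1))\kappa_1^2d^2 .
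\]

Let $P$ be the joint distribution of $(\lambda_1,\dots,\lambda_k,y)$, and let $P_0$ be the same with $\xi_1$ removed from $y$. Under $P$, given the frequencies, $\log(dP/dP_0)$ is distributed as
\[
\frac12\sum_\ell\big[\vartheta_\ell X_\ell^2-\log(1+\vartheta_\ell)\big],
\]
with independent standard normal $X_\ell$. Its mean is at most $\frac14\sum\vartheta_\ell^2\le(\frac12+o(1))\kappa_1^2d^2$. Its variance is $\frac12\sum\vartheta_\ell^2=O(d^2)$.

If $d\ge1$, then $\log(n/k)\ge\frac12\log p$. If $d<1$, the mean and the variance are bounded, while $n/k\to\infty$. In either case Chebyshev's inequality gives
\[
P\big(\mathcal A',\ dP/dP_0>(n/k)^{1/(1+\eps)}\big)\longrightarrow0 .
\]
Under $P_0$ the list is independent of $\lambda_1$, so it finds source 1 with probability at most $2k\sup q/n$. Hence
\[
P(\mathcal A',\ \text{source 1 is found})\le o(1)+C(k/n)^{\eps/(1+\eps)}\longrightarrow0 .
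\]
This proves the theorem. \qed

\subsection*{Proof of Theorem \ref{th3}(b)}
Condition on an interior $\lambda_1$, and let $\mathcal E$ be the event of Lemma \ref{L5}. Let $V$ have the $4p$ columns $\sqrt{N\phi_j}\,\mathbf v_\nu(j\lambda_1)$, with $\nu=0,1$ and $0<|j|\le p$. Then $\partial\Sigma/\partial\lambda_1=V\Xi V^*$, where $\Xi$ is block diagonal with blocks
\[
\frac{snj\,h_1(|j|/p)}{\sqrt{12}\,\phi_j}\begin{pmatrix}0&-i\\i&0\end{pmatrix}.
\]
Thus $\|\Xi\|\le Csnp$, and $\frac12\tr\Xi^2=(1+o(1))s^2n^2p^3J_1/6=(1+o(1))\mathcal I_1$.

The Fisher information is $\frac12\tr[(\Theta\Xi)^2]$, where $\Theta=V^*\Sigma^{-1}V$. On $\mathcal E$ we have $0\preceq\Theta\preceq\mathrm{Id}$, and so
\[
\big|\tr[(\Theta\Xi)^2]-\tr\Xi^2\big|\le2\|\Xi\|^2\tr(\mathrm{Id}-\Theta).
\]
It remains to show that $\tr(\mathrm{Id}-\Theta)=o_p(p)$.

Let $\mathbf v=\mathbf v_\nu(j\lambda_1)$ with $|j|\in\cB$. We have $\|\Sigma_1\|\le Cn=o(N)$. Lemma \ref{L1}(a), applied with $|c_{rj}|^2=h_r(j/p)$, then gives $E\,\mathbf v^*\Sigma\mathbf v=N(f(|j|\lambda_1)+o(1))$. Two applications of the Cauchy--Schwarz inequality give
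\[
E\big[1_{\mathcal E}\,\mathbf v^*\Sigma^{-1}\mathbf v\big]\ge\frac{\|\mathbf v\|^4P(\mathcal E)^2}{E\,\mathbf v^*\Sigma\mathbf v}=\frac{1-o(1)}{N\phi_j}.
\]
So the corresponding diagonal entry of $1_{\mathcal E}(\mathrm{Id}-\Theta)$, which is nonnegative, has mean $o(1)$. There are $O(p/L)$ other diagonal entries, each at most one. Hence $\tr(\mathrm{Id}-\Theta)=o_p(p)$. \qed

\end{document}
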